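# The price of one double-sourcing period in lot-sizing with an emission constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast lot-sizing with a global emission constraint can be solved when costs and emissions are concave and each emission function is accessed by evaluating it at single points. For $T$ periods, $\mathcal O(T^2)$ evaluations suffice if costs and emissions co-behave. In general, an optimal plan may have one double-sourcing period, and we prove two unconditional lower bounds for this case. First, every approximation ratio requires $\Omega(T^3)$ evaluations, on instances with exponentially large numbers. Secondly, deciding whether an integer budget $B$ suffices requires $\Omega(T^4B)$ evaluations, for integer demands and costs and every polynomially bounded $B\ge T^2$. Both bounds allow randomisation, and both use nonlinear holding emissions.

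We also give algorithms that attain these bounds, provided that certain one-dimensional cost equations can be solved efficiently. One is pseudo-polynomial. The other is a fully polynomial time approximation scheme (FPTAS). Given a constant-factor estimate of the optimum, it takes $\mathcal O(T^3\alpha(1/\varepsilon)/\varepsilon)$ time, where $\alpha$ is the inverse Ackermann function. The previous bound was $\mathcal O(T^3/\varepsilon^2)$.

## 1 Introduction

A producer whose emissions are capped has to weigh cheap production plans against clean ones. Benjaafar et al. (2013) modelled this by adding one emission constraint, over the whole horizon, to the economic lot-sizing problem. Retel Helmrich et al. (2012) studied the resulting problem, ELSEC, for concave cost and emission functions. They proved that it is $\mathcal{NP}$-hard, and that some optimal plan has at most one *double-sourcing* period, in which production takes place although stock is available. If costs and emissions *co-behave*, which roughly means that they rank the sources of supply in the same way, no such period is needed.

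For the co-behaving case they gave a pseudo-polynomial algorithm and an FPTAS. For the general case they gave an FPTAS with running time $\mathcal O(T^3\max\{\ln^2(opt/LB),1\}/\varepsilon^2)$, where $LB$ is a lower bound on the optimal value $opt$. We know of no faster scheme, and of no pseudo-polynomial algorithm, for general concave functions.

The co-behaving case is a restricted shortest path problem in an acyclic network whose arc weights take $\mathcal O(T^2)$ function evaluations. The method of Ashvinkumar et al. (2025) approximates it in $\tilde{\mathcal O}(T^2/\varepsilon)$ time. Since the general case differs in a single period, one might expect it to be about as easy. We show that it is not. Table 1 gives the results.

| | co-behaving | general, earlier | general, our algorithms | general, our lower bounds |
|---|---|---|---|---|
| ratio $1+\varepsilon$ | $\tilde{\mathcal O}(T^2/\varepsilon)$ | $\mathcal O(T^3/\varepsilon^2)$ | $\mathcal O(T^3\alpha(1/\varepsilon)/\varepsilon)$ | $\Omega(T^3)$, for any ratio |
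| is $opt\le B$? | $\mathcal O(T^2B)$ | – | $\mathcal O(T^4B)$ | $\Omega(T^4B)$ |

*Table 1: Running times in the model of Section 2. In the first row, $opt/LB$ is bounded. In the second, demands and costs are integer and $T^2\le B\le T^{\mathcal O(1)}$.*

The lower bounds count evaluations and rest on no complexity hypothesis. The first shows that the factor $T^3$ in the known FPTAS cannot be lowered in a bound that depends only on $T$, $\varepsilon$ and $opt/LB$. The second determines the complexity of the budget question up to a constant factor, in $T$ and $B$ simultaneously. Neither applies when all emissions are fixed-plus-linear.

Other emission constraints were considered by Absi et al. (2013), and the bi-objective problem by Romeijn et al. (2014). Ashvinkumar (2026) approximates restricted shortest paths in near-linear time if the constraint may be violated slightly; we require it to hold exactly.

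We build on several earlier ideas. Our algorithms use the two-table recursion of Retel Helmrich et al. (2012) and the rounding and search technique of Hassin (1992). They speed up a concave convolution in the manner of Galil and Giancarlo (1989) and Klawe and Kleitman (1990); see Papadopoulos (2026) for matrix searching in another lot-sizing model. One ingredient of the second lower bound adapts the recursive networks for parametric shortest paths of Carstensen (1983), Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019).

Section 2 defines the problem and the model of computation. Section 3 proves the lower bounds. Section 4 describes the trade-off within a double-sourcing block, which the algorithms of Section 5 exploit. Section 6 concludes.

## 2 Problem definition

Given demands $d_t\ge0$ and an emission capacity $\hat C$, ELSEC is the problem

$$\min\ \sum_{t=1}^T\big(p_t(x_t)+h_t(I_t)\big)$$

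$$\text{s.t.}\quad I_0=0,\qquad I_t=I_{t-1}+x_t-d_t,\qquad x_t,I_t\ge0\qquad(t=1,\dots,T),\tag{1}$$

$$\sum_{t=1}^T\big(\hat p_t(x_t)+\hat h_t(I_t)\big)\le\hat C.\tag{2}$$

All functions are concave and nondecreasing on $[0,\infty)$ and vanish at $0$. They may jump just after $0$, which models a set-up. An instance is *integer* if its demands are integer and $p_t,h_t$ take integer values at integer arguments. Production quantities need not be integer.

A *plan* is a solution of (1), and it is *feasible* if it satisfies (2). One plan *dominates* another if neither its costs nor its emissions are higher. Period $v$ is *double-sourcing* if $I_{v-1}>0$ and $x_v>0$. We recall the following result, with a short proof.

**Theorem 1** (Retel Helmrich et al., 2012, Theorem 6) *Every plan is dominated by a plan with $I_T=0$ and at most one double-sourcing period.*

**Proof** Remove surplus production, so that $I_T=0$. Fix all zero variables at zero. Replace each function of a positive variable by a supporting line at the current value; these lines lie on or above the functions. Minimise the linearised costs subject to (1) and to the linearised emissions not increasing. An optimal vertex dominates the given plan.

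Each double-sourcing period of this vertex allows a small shift of production to or from the preceding production period. Two such shifts would be linearly independent, so a nonzero combination of them would leave the linearised emissions unchanged. That is impossible at a vertex. □

Let $D_{t,s}=\sum_{\tau=t}^sd_\tau$. A plan as in Theorem 1 consists of single-sourcing blocks and at most one double-sourcing block. In a single-sourcing block $[t,s]$, period $t$ produces $D_{t,s}$. We write $c(t,s)$ and $e(t,s)$ for its costs and emissions. All these values can be computed in $\mathcal O(T^2)$ time.

In a double-sourcing block $(t,v,s)$, with $t<v\le s$, period $v$ produces $z\in[0,D_{v,s}]$ and period $t$ produces $D_{t,s}-z$. The costs are

$$c_{tvs}(z)=q_{tv}(D_{v,s}-z)+p_v(z)+\sum_{\tau=v}^sh_\tau(D_{\tau+1,s}),\tag{3}$$

where

$$q_{tv}(u)=p_t(D_{t,v-1}+u)+\sum_{\tau=t}^{v-1}h_\tau(D_{\tau+1,v-1}+u).$$

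The emissions $e_{tvs}$ and $\hat q_{tv}$ are defined analogously. The values $z=0$ and $z=D_{v,s}$ give single-sourcing plans.

### Model of computation

An *evaluation* returns the value of one function at one point. Evaluations, arithmetic operations and rounding take unit time. In the lower bounds, the demands, $\hat C$ and all financial cost functions are known, and only evaluations of emission functions are counted. The algorithms use the following assumption.

**Assumption A** *For each of the cost functions $c_{tvs}$, $q_{tv}$ and $p_v$, the set of arguments at which it is at most a given level can be found in $\mathcal O(T)$ time.*

Such a set consists of at most two closed intervals. The assumption holds, for example, for fixed-plus-linear costs, and it does not restrict the emissions.

Retel Helmrich et al. (2012) assume that the equation $c_{tvs}(z)=\theta$ can be solved in constant time. They also count the computation of $e_{tvs}(z)$ as one step. We count each of its terms, which matters when holding emissions are nonlinear.

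## 3 Complexity results

### 3.1 A common frame

Both proofs construct a base instance in which many plans narrowly miss the emission capacity. A *variant* of this instance is obtained by changing one emission function on one open interval. Variants are *disjoint* if they change different functions or disjoint intervals. The next lemma is the standard block sensitivity argument (Nisan, 1991).

**Lemma 2** *Suppose that a base instance has $N$ pairwise disjoint variants, and that no output is correct for both the base instance and a variant. An algorithm that is correct with probability at least $2/3$ on each of these instances makes at least $N/3$ evaluations in expectation on the base instance.*

**Proof** Run the algorithm with the same random choices on the base instance and on a variant. The runs coincide unless the first one evaluates the changed function in the changed interval. The probabilities that their outputs are correct for the base instance differ by at least $1/3$. Hence such an evaluation occurs with probability at least $1/3$. Now sum over the variants. □

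Our *frame* consists of $4n$ periods, in the order

$$a_1,\dots,a_n,\quad w_1,\dots,w_n,\quad v_1,\dots,v_n,\quad s_0,\dots,s_{n-1}.$$

Given $0=Y_0<Y_1<\dots<Y_n$, period $s_{l-1}$ has demand $Y_l-Y_{l-1}$. The other periods have no demand. Production in $w_1,\dots,w_n$ and $s_0$ will be too expensive.

The *level* of a plan is the least $l\ge1$ such that $s_l$ produces, or $n$ if there is none. A plan of level $l$ produces at least $Y_l$ up to and including $s_0$. In the *standard plan* $(i,j,l,z)$, period $a_i$ produces $Y_l-z$, period $v_j$ produces $z$, and, if $l<n$, period $s_l$ produces the rest. Our formulas for the set-up costs and emissions of $s_l$ vanish at $l=n$, so level $n$ needs no separate treatment.

Let $\chi(x)=1$ for $x>0$ and $\chi(0)=0$. Functions that we do not specify are zero.

### 3.2 Approximate solutions

**Theorem 3** *Let $\rho\ge1$ and $T=4n$. An algorithm that, with probability at least $2/3$, returns a feasible plan with costs at most $\rho\cdot opt$ makes at least $n^3/3$ evaluations in expectation on some instance. This holds even if all costs and all production emissions are fixed-plus-linear and known, and $1/4\le opt\le\rho+1$.*

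**Proof** Let $R=\lceil\max\{8\rho,4n\}\rceil$. For $1\le j,l\le n$, let $Y_l=R^{n+l}$ and $J_j=R^{3j}$, and let $J=\sum_jJ_j$. Define

$$\varphi(z)=\sum_{j=1}^nJ_j\max\{z-R^j,0\},\qquad U(y)=\sum_{l=1}^n\sum_{j=1}^nJ_j\min\{y,\,Y_l-R^j\}.$$

The function $U$ is concave and nondecreasing. For $0\le z\le2R^n$, it satisfies

$$U(Y_l-z)=U(Y_l)-(n-l)Jz-\varphi(z).\tag{4}$$

Let $E_l=nU(Y_l)+nlJY_l$, $M=E_n$ and $\hat C=(n+1)M-1$. The base instance is the frame with the following functions.

| period | production costs | production emissions | holding emissions |
|---|---|---|---|
| $a_i$ | $x/(2Y_i)$ | $iM\chi(x)+niJx$ | |
| $w_k$ | $(\rho+1)\chi(x)$ | | $U$ |
| $v_j$ | $x/(6R^{j-1})$ | $n\varphi(R^j)\chi(x)+n^2Jx$ | |
| $s_0$ | $(\rho+1)\chi(x)$ | | |
| $s_l$, $l\ge1$ | | $\big((n+1-l)M-E_l\big)\chi(x)$ | |

Consider the standard plan $(l,j,l,z)$ with $0<z\le2R^n$. By (4), the terms that are linear in $z$ cancel, and its emissions are

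$$(n+1)M+n\big(\varphi(R^j)-\varphi(z)\big).\tag{5}$$

For $z=0$, they are $(n+1)M$.

*The base instance has $opt>\rho$.* Suppose that a feasible plan of level $l$ has costs at most $\rho$. It does not produce in $w_1,\dots,w_n$ or $s_0$. Let $z$ be its total production in $v_1,\dots,v_n$. If $z>0$, let $v_j$ be the last of these periods that produces. Then $z\le6\rho R^{j-1}\le R^j\le Y_l/8$.

The periods $a_1,\dots,a_{l-1}$ together produce at most $2\rho Y_{l-1}\le Y_l/4$. Hence some $a_i$ with $i\ge l$ produces. If the set-up emissions in $a_1,\dots,a_n$ were at least $(l+1)M$, the total emissions would be at least $(n+2)M-E_l>\hat C$. So $a_l$ is the only one of these periods that produces, and it produces at least $Y_l-z$.

By monotonicity, the emissions are at least those of the standard plan $(l,j,l,z)$. Since $z\le R^j$, these are at least $(n+1)M>\hat C$, a contradiction.

*The variants have $opt\le1$.* For each of the $n^3$ triples $(k,l,j)$, change the holding emissions of $w_k$ by replacing the term $J_j\min\{y,Y_l-R^j\}$ by its chord on

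$$\big(Y_l-2R^j,\ Y_l-2R^{j-1}\big).$$

The function remains concave and nondecreasing, and the variants are pairwise disjoint.

Take $z=3R^{j-1}$. The standard plan $(l,j,l,z)$ has costs at most $\frac12+\frac12=1$. The change lowers its emissions by

$$J_j\,\frac{R^j\cdot R^{j-1}}{2R^j-2R^{j-1}}\ \ge\ \tfrac12R^{4j-1}.$$

On the other hand, $n\varphi(R^j)\le2nR^{4j-3}\le\frac12R^{4j-2}$. By (5), the plan is feasible in the variant.

A correct output thus has costs above $\rho$ for the base instance and at most $\rho$ for a variant, so Lemma 2 applies.

It remains to bound $opt$. Producing everything in $s_0$ is always feasible and costs $\rho+1$. The argument that forces $a_l$ to produce at least $Y_l-z\ge\frac78Y_l$ does not involve the holding emissions. Hence $opt\ge1/4$ in the variants as well. □

The numbers in these instances have $\mathcal O(T\log(\rho T))$ bits. The theorem therefore does not exclude a bound such as $T^2$ times the bit length of the largest number.

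### 3.3 Exact solutions

**Theorem 4** *Fix an integer $\kappa\ge2$. Let $T$ be sufficiently large and let $B$ be an integer with $T^2\le B\le T^\kappa$. An algorithm that decides, with probability at least $2/3$, whether an integer instance with $T$ periods has $opt\le B$ makes $\Omega(T^4B)$ evaluations in expectation on some instance. This holds even if all functions are piecewise quadratic, with coefficients and breakpoints of $\mathcal O(\log T)$ bits. The hidden constants depend only on $\kappa$.*

We place a *menu* in front of the frame. It offers $\Omega(B)$ ways to save $m$ units of money at the expense of $m^2$ units of emissions. The frame can spend the money on a split and recover exactly these emissions, for each of its $n^3$ triples $(i,j,l)$. All resulting plans carry different inventories through $w_1,\dots,w_n$.

The first lemma provides the menu.

**Lemma 5** *For every integer $\kappa\ge2$ there is a constant $C\ge1$ with the following property. For every integer $\nu\ge2$ there are an instance with at most $C\nu$ periods, integers $0\le K_0\le C\nu^\kappa$ and $E^0\ge0$, and a set $\mathcal M\subseteq\{0,\dots,K_0\}$ of size $\nu^\kappa$, such that:*

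*(a) for every plan there is an integer $m$ such that its costs are at least $K_0-m$ and its emissions are at least $E^0+m^2$;*

*(b) for every $m\in\mathcal M$, some plan without final inventory attains both values.*

*All demands equal $1$, the only costs are integer set-up costs, and the emissions are piecewise linear with integer data bounded by a polynomial in $\nu$.*

**Proof** See Appendix A. □

The second lemma lets us prescribe a concave function just below each integer. Let

$$\Phi(y)=(2n+2)y-y^2,\qquad\gamma_l=\Phi'(l)=2(n+1-l).$$

**Lemma 6** *Let $\mu>0$ and $0<z_0\le1/4$. Let $g_1,\dots,g_n$ be concave functions on $[0,z_0]$ with $g_l(0)=0$ and Lipschitz constant at most $\mu/2$. Define $F=F[\mu;g_l]$ by $F(0)=0$ and*

$$F(l-z)=\mu\big(\Phi(l)-\gamma_lz\big)+g_l(z)\qquad(1\le l\le n,\ 0\le z\le z_0),$$

*with $F$ linear on each $[l-1,l-z_0]$ and constant on $[n,\infty)$. Then $F$ is concave and nondecreasing.*

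**Proof** On $[l-z_0,l]$, the function is concave with slopes in $[\mu(\gamma_l-\frac12),\mu(\gamma_l+\frac12)]$. Since $\Phi(l)-\Phi(l-1)=\gamma_l+1$ and $|g_l(z_0)|\le\mu/8$, its slope on $[l-1,l-z_0]$ is

$$\mu\gamma_l+\frac{\mu+g_l(z_0)}{1-z_0}\in\big[\mu(\gamma_l+\tfrac12),\ \mu(\gamma_l+\tfrac32)\big].$$

As $\gamma_{l-1}=\gamma_l+2$ and $\gamma_n=2$, the slopes are nonincreasing and nonnegative. □

**Proof of Theorem 4** Let $n=\lfloor T/8\rfloor$ and $\nu=\lfloor B^{1/\kappa}/(3C)\rfloor$. The menu of Lemma 5 then has at most $T/3$ periods, $K_0\le B/3$ and $|\mathcal M|=\Omega(B)$. Also, $\Phi(n)\le B/2$.

Every plan pays the set-up costs of the menu's first period. Raise these costs so that (a) and (b) hold with $B-\Phi(n)+2$ in place of $K_0$. Give the menu's last period holding costs $(B+1)\chi(I)$. Append the frame with $Y_l=l$, followed by empty periods up to length $T$.

*The functions.* Let

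$$Q=120nB^2,\qquad z_0=B/Q,\qquad\beta=\frac1{8B},\qquad N=4BQ,\qquad r_{il}=2(l-1)+\frac i{2n},$$

$$E_l=(2Q+2n)\Phi(l)+Nl+\gamma_l^2,\qquad M=E_n.$$

The numbers $E_l$ increase with $l$, because $N>4n^2$. Write $\|x\|$ for the distance from $x$ to the nearest integer, and let

$$\omega(x)=\int_0^{\|x\|}\min\{2y,\ \beta(\tfrac12-y)\}\,dy.$$

This function is continuously differentiable, with $|\omega'|\le\beta/2$, and with $\omega''\ge-\beta$ on each piece. Moreover,

$$\omega(x)\le\|x\|^2,\quad\text{with equality if }\|x\|\le\beta/5.\tag{6}$$

The functions in the frame are as follows.

| period | production costs | production emissions | holding emissions |
|---|---|---|---|
| $a_i$ | $F[1;\,iz/(2n)]$ | $M\chi(x)+Nx+F[Q;\,-2r_{il}(\gamma_lz+Qz^2)](x)$ | |
| $w_k$ | $(B+1)\chi(x)$ | | $\frac1nF[Q;\,-\beta Q^2z^2-\omega(Qz)]$ |
| $v_j$ | $(Q+2n+j-1)x$ | $Nx-\big((1-\beta)Q^2+2Q(j-1)\big)x^2$ on $[0,z_0]$, then constant | $F[2;0]$ |
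| $s_0$ | $(B+1)\chi(x)$ | | |
| $s_l$, $l\ge1$ | $\big(\Phi(n)-\Phi(l)+\gamma_l-2\big)\chi(x)$ | $(E_n-E_l)\chi(x)$ | |

Lemma 6 applies in each case. The Lipschitz constant is at most $\frac12$ for the costs of $a_i$. It is at most $8n^2+8nB\le Q/2$ for the emissions of $a_i$, and at most $Q(2\beta B+\beta/2)\le Q/2$ for $w_k$. On each interval $[l-z_0,l]$, the holding emissions of $w_k$ have second derivative at most $-\beta Q^2/n$.

The production emissions of $v_j$ are nondecreasing, because $N\ge2B(Q+2n)$. All costs are integer at integer arguments.

*Standard plans.* For a standard plan $(i,j,l,z)$ with $0\le z\le z_0$, let

$$r=r_{il}+j-1\in(0,3n),\qquad\xi=\gamma_l+(Q+r)z.$$

Its costs in the frame are $\Phi(n)-2+\xi$. Its inventory is $l-z$ in $w_1,\dots,w_n,v_1,\dots,v_{j-1}$, and $l$ in $v_j,\dots,v_n$. Adding the entries of the table, we find that its emissions in the frame are

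$$M+E_n-\gamma_l^2-2\gamma_l(Q+r)z-Q^2z^2-2Qrz^2-\omega(Qz).$$

Let $C_0=E^0+M+E_n$. Together with the menu values for an integer $m$, we obtain

$$\text{costs}=B-m+\xi,\qquad\text{emissions}=C_0+m^2-\xi^2+(rz)^2-\omega(Qz).\tag{7}$$

*Every plan with costs at most $B$ has emissions at least $C_0$.* By Theorem 1, we may assume that the plan has at most one double-sourcing period. It carries no stock out of the menu and does not produce in $w_1,\dots,w_n$ or $s_0$. It produces at most $z_0<1$ in $v_1,\dots,v_n$, so some $a_i$ produces.

If two periods $a_i$ produce, the emissions are at least $E^0+2M=C_0$. So assume that only one does. Every producing $v_j$ is double-sourcing, so there is at most one. By monotonicity and Lemma 5(a), the costs and emissions are at least those in (7), for some standard plan and some integer $m$.

The bound on the costs gives $\Delta:=m-\xi\ge0$. Since $Qz=(m-\gamma_l)-\Delta-rz$, we have $\|Qz\|\le\Delta+rz$. By (6),

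$$m^2-\xi^2+(rz)^2-\omega(Qz)\ \ge\ (\xi+\Delta)^2-\xi^2+(rz)^2-(\Delta+rz)^2=2\Delta(\xi-rz)\ \ge\ 0.$$

*Many plans attain $C_0$.* For all $i,j,l$ and all $m\in\mathcal M$ with $m>2n$, let

$$z^*=\frac{m-\gamma_l}{Q+r}\in(0,z_0),\qquad y^*=l-z^*.$$

Then $\xi=m$ and $rz^*\le3nB/Q=\beta/5$, so $\|Qz^*\|=rz^*$. By (6), (7) and Lemma 5(b), the corresponding plan has costs exactly $B$ and emissions exactly $C_0$.

The points $y^*$ are distinct. Indeed, $y^*$ determines $l$ and $z^*$. The integer nearest to $Qz^*$ determines $m$, and hence $r$. Finally, $r$ and $l$ determine $i$ and $j$.

*The variants.* The points $y^*$, $l$ and $l-z_0$ are fractions with denominators at most $H=2n(Q+3n)$. Let $\sigma=1/(2H^2)$. The intervals $(y^*-\sigma,y^*+\sigma)$ are then disjoint, and each lies inside its interval $[l-z_0,l]$. Complete the base instance by setting

$$\hat C=C_0-\frac{\beta Q^2\sigma^2}{2n}.$$

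By the above, it has no feasible plan with costs at most $B$.

For each $k$ and each $y^*$, replace the holding emissions of $w_k$ by their chord on $(y^*-\sigma,y^*+\sigma)$. This preserves concavity and monotonicity, and lowers the value at $y^*$ by at least $\beta Q^2\sigma^2/(2n)$. The plan belonging to $y^*$ becomes feasible, so the variant has $opt\le B$.

There are at least $n^4(|\mathcal M|-2n-1)=\Omega(T^4B)$ pairwise disjoint variants, and all their data have $\mathcal O(\log T)$ bits. Lemma 2 completes the proof. □

Suppose that computing a whole block value $e_{tvs}(z)$ were counted as one step. Such a step involves at most one non-integer inventory level in $w_1,\dots,w_n$, so it detects at most $n$ variants. The same proof then shows that $\Omega(T^3B)$ steps are needed. The algorithm of Section 5.2 computes $\mathcal O(T^3B)$ block values.

## 4 Structural properties

We now turn to the matching algorithms. Fix a double-sourcing block $(t,v,s)$ and let $Z=D_{v,s}$. Its costs and emissions are concave functions of the split $z\in[0,Z]$. If one endpoint dominates the other, it dominates every split, and the block can be ignored.

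Otherwise, we measure $z$ from the cheaper endpoint. Thus $z$ stands for either $x_v$ or $I_{v-1}=Z-x_v$. The resulting functions $c$ and $e$ satisfy $c(0)<c(Z)$ and $e(0)>e(Z)$. We call $z$ *useful* if $c(z)<c(Z)$ and $e(z)<e(0)$.

**Lemma 7**

*(i) A split that is not useful is dominated by an endpoint.*

*(ii) If $z$ is useful and $z<z'\le Z$, then $c(z')>c(z)$ and $e(z')<e(z)$. In particular, $z'$ is useful unless $c(z')\ge c(Z)$.*

*(iii) The useful splits form an interval inside $(0,Z)$. On this interval, $c$ is continuous and the emissions are a decreasing concave function of the costs.*

**Proof** By concavity, $c(z)\ge c(0)$ and $e(z)\ge e(Z)$ for all $z$. This gives (i). For (ii), apply the concavity of $c$ to the points $z,z',Z$, and that of $e$ to the points $0,z,z'$.

For (iii), let $z_1<z_2<z_3$, with $z_1$ and $z_3$ useful. If $c(z_2)\ge c(Z)$, concavity would give $c(z_3)\ge c(Z)$. So $z_2$ is useful by (ii). A concave function is continuous on $(0,Z)$.

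Finally, the point $(c(z_2),e(z_2))$ is componentwise at least a convex combination of the corresponding points for $z_1$ and $z_3$. The line through these two points has negative slope, so the middle point lies on or above it. □

## 5 Algorithms

### 5.1 A common recursion

Both algorithms measure the costs of the double-sourcing block in units $\delta$, and those of the other blocks in units $\delta/\lambda$, for an integer $\lambda\ge1$. The total budget is $L\delta$.

Each triple $(t,v,s)$ receives a *profile* $g_{tvs}$, which assigns emissions to block budgets $\theta$. Its domain is a possibly empty set of consecutive integers in $[0,L]$. It is concave, except perhaps for its last entry.

Let $\bar c(t,s)=\lceil\lambda c(t,s)/\delta\rceil$. For integers $0\le a\le\lambda L$ and $0\le b\le L$, define

$$\begin{aligned}
f_0(s,a)&=\min_{t\le s}\big\{e(t,s)+f_0(t-1,a-\bar c(t,s))\big\},\\
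G(s,b)&=\min_{t<v\le s}\ \min_\theta\big\{g_{tvs}(\theta)+f_0(t-1,\lambda(b-\theta))\big\},\\
f_1(s,a)&=\min\Big\{G(s,\lfloor a/\lambda\rfloor),\ \min_{t\le s}\big\{e(t,s)+f_1(t-1,a-\bar c(t,s))\big\}\Big\}.
\end{aligned}\tag{8}$$

Here $f_0(0,a)=f_1(0,a)=0$ for $a\ge0$, and negative budgets have value $\infty$. The table $f_0$ covers single-sourcing plans for periods $1,\dots,s$. The table $f_1$ allows one double-sourcing block.

We use the following result of Klawe and Kleitman (1990). Let $A$ be an $\ell\times\ell$ triangular matrix whose entries can be computed in constant time. Suppose that $A_{ba}+A_{b'a'}\ge A_{ba'}+A_{b'a}$ whenever $b<b'$, $a<a'$ and all four entries are defined. Then all row minima can be found in $\mathcal O(\ell\alpha(\ell))$ time.

**Lemma 8** *Given the profiles, recursion (8) can be solved in $\mathcal O(T^2\lambda L+T^3L\alpha(L))$ time.*

**Proof** The first and third lines take $\mathcal O(T^2\lambda L)$ time. In the second line, fix a triple and treat the last entry of its profile directly, in $\mathcal O(L)$ time.

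For the remaining $\ell$ entries, we need the row minima of the band matrix

$$A_{ba}=f_0(t-1,\lambda a)+g_{tvs}(b-a).$$

Delete the columns in which $f_0$ is infinite; these form an initial segment. The concavity of $g_{tvs}$ gives the required inequality. Divide the columns into groups of $\ell$, padding the last group with large finite values of $f_0$. The band within each group consists of two triangular matrices. Hence the triple takes $\mathcal O((L/\ell+1)\ell\alpha(\ell))=\mathcal O(L\alpha(L))$ time. □

### 5.2 Pseudo-polynomial algorithm for general costs and emissions

**Theorem 9** *For an integer instance satisfying Assumption A, the minimum emissions under each of the budgets $0,1,\dots,B$ can be computed in $\mathcal O(T^4B+T^3B\alpha(B))$ time in total.*

For polynomially bounded $B$, this is $\mathcal O(T^4B)$, which matches Theorem 4.

**Proof** Take $\delta=\lambda=1$ and $L=B$. For each triple and each integer $\theta\le B$ with $c(0)\le\theta<c(Z)$, find the largest $z_\theta$ with $c(z_\theta)\le\theta$. If $z_\theta$ is useful, set $g_{tvs}(\theta)=e(z_\theta)$.

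By Lemma 7, these points are exactly the useful splits with integer costs at most $B$, and $c(z_\theta)=\theta$. The profile is therefore concave and defined on consecutive integers. Each entry takes $\mathcal O(T)$ time, and Lemma 8 gives the running time.

Every finite value $f_1(T,b)$ is attained by a plan with costs at most $b$. Conversely, take a plan with costs at most $b$. By Theorem 1 and Lemma 7(i), we may assume that it is single-sourcing or has one useful split $z$. A single-sourcing plan is covered by (8).

In the other case, let $\theta=\lceil c(z)\rceil$. Replace $z$ by $Z$ if $\theta\ge c(Z)$, and by $z_\theta$ otherwise. By Lemma 7(ii), the emissions do not increase and the new plan is covered by (8). All other blocks have integer costs, so the total costs remain at most $b$. □

### 5.3 FPTAS for general costs and emissions

**Theorem 10** *Let a feasible instance satisfying Assumption A, a bound $0<LB\le opt$ and $0<\varepsilon\le1$ be given. A feasible plan with costs at most $(1+\varepsilon)opt$ can be found in time*

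$$\mathcal O\Big(\frac{T^3\alpha(1/\varepsilon)}{\varepsilon}+T^3\log\log\frac{4\,opt}{LB}\Big).$$

Choosing splits separately for each triple, as in Section 5.2, would take $\mathcal O(T^4/\varepsilon)$ time. We save a factor $T$ by letting triples share their splits.

Given a guess $UB$ and an integer $K\ge1$, take $\delta=UB/K$, $\lambda=T$ and $L=K+4$. For a triple, let $c^+=p_v$ if $z$ stands for $x_v$, and $c^+=q_{tv}$ if $z$ stands for $I_{v-1}$. By (3), $c^+$ is nondecreasing and $c-c^+$ is nonincreasing. The *samples* are those of the points

$$z_k=\max\{z\in[0,D_{1,T}]:c^+(z)\le k\delta\},\qquad k=0,\dots,K,$$

that exist.

Let $\psi$ be the piecewise linear function through the points $(c(z_k),e(z_k))$ of the useful samples, and let $[c_{\min},c_{\max}]$ be its domain. By Lemma 7(iii), it is concave and decreasing. Define

$$g_{tvs}(\theta)=\psi(\min\{\theta\delta,c_{\max}\})\qquad\text{for }\lceil c_{\min}/\delta\rceil\le\theta\le\min\{L,\lceil c_{\max}/\delta\rceil\}.$$

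If no sample is useful, the profile is empty. A *run* solves (8) and finds the least $a$ with $f_1(T,a)\le\hat C$. It *fails* if there is none.

#### Correctness of the approximation

Let $z$ be useful with $c^+(z)\le UB$. Let $k=\lceil c^+(z)/\delta\rceil$ and $z'=\min\{z_k,Z\}$. Then

$$z'\ge z\quad\text{and}\quad c(z')\le c(z)+\delta.\tag{9}$$

By Lemma 7(ii), we can therefore replace $z$ by a useful sample or by $Z$, adding at most $\delta$ to the costs and nothing to the emissions.

Next, take two consecutive distinct useful samples. For $z$ strictly between them, $z'$ is the second sample. Let $z$ decrease to the first. By (9) and continuity, the costs of the two samples differ by at most $\delta$. Consequently, for every profile entry $\theta$, some sample has emissions at most $g_{tvs}(\theta)$ and costs at most $(\theta+1)\delta$. Backtracking from a successful run thus gives a feasible plan with costs at most

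$$a\delta/T+\delta\ \le\ (K+5)\delta.\tag{10}$$

Now suppose that $opt\le UB$. Take an optimal plan that is single-sourcing or has one useful split. We represent it in (8) in four steps:

1. Replace the split by a useful sample or an endpoint.
2. Round the costs of the sample up to a multiple of $\delta$.
3. Round the costs of each single-sourcing block up to a multiple of $\delta/T$.
4. Round the total costs before the double-sourcing block up to a multiple of $\delta$.

Each step adds at most $\delta$ to the costs, and none raises the recorded emissions. So the run succeeds with $a\delta/T\le opt+4\delta$. By (10), the returned plan has costs at most $opt+5\delta$.

It remains to choose $UB$. Make runs with $K=5$ and $UB=2^kLB$ for $k=0,1,2,4,8,\dots$, until one succeeds. By bisection, find a successful $k$ such that $k=0$ or the run for $k-1$ fails. Failure implies $opt>2^{k-1}LB$, and success implies $opt\le2^{k+1}LB$ by (10). Hence $opt\le2^{k+1}LB\le4\,opt$. A final run with $UB=2^{k+1}LB$ and $K=\lceil20/\varepsilon\rceil$ has $5\delta\le\varepsilon\cdot opt$.

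#### Running time

The samples depend only on $v$ or on $(t,v)$. By Assumption A, they can all be found in $\mathcal O(T^3K)$ time. The sums over $\tau\ge v$ in (3), and their emission counterparts, take $\mathcal O(T^2)$ time in total. For the remaining terms there are two cases.

- If $z$ stands for $x_v$, the sample does not depend on $t$. For fixed $(v,s,k)$, running sums give $q_{tv}(Z-z_k)$ and $\hat q_{tv}(Z-z_k)$ for all $t$ in $\mathcal O(T)$ time.
- If $z$ stands for $I_{v-1}$, the sample does not depend on $s$. For fixed $(t,v,k)$, we compute $q_{tv}(z_k)$ and $\hat q_{tv}(z_k)$ once, in $\mathcal O(T)$ time. Each $s$ then takes constant time.

The useful samples are already sorted by costs, so each profile takes $\mathcal O(K)$ further time. By Lemma 8, a run takes $\mathcal O(T^3K\alpha(K))$ time. There are $\mathcal O(\log\log(4\,opt/LB))$ runs with $K=5$, and one final run. This proves Theorem 10. □

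#### Optimality

For fixed $\varepsilon$ and bounded $opt/LB$, the running time is $\mathcal O(T^3)$, which is optimal by Theorem 3.

The exponent of $1/\varepsilon$ is conditionally optimal, by known results. Abboud et al. (2022) show that, under the Strong Exponential Time Hypothesis, SUBSET SUM with $n$ items and target $W$ has no $W^{1-\eta}n^{\mathcal O(1)}$ time algorithm for any $\eta>0$. The reduction in Theorem 1 of Retel Helmrich et al. (2012) solves SUBSET SUM by one call to an FPTAS with $T=2n$ and $1/\varepsilon=\mathcal O(n^2W)$. Under this hypothesis, no FPTAS on a word RAM takes time $\varepsilon^{-(1-\eta)}$ times a polynomial in the input size.

## 6 Conclusions & further research

A single double-sourcing period makes concave lot-sizing with an emission constraint provably harder. Without it, $\mathcal O(T^2)$ evaluations determine an optimal plan. With it, and under Assumption A, the complexity of achieving a fixed ratio above $1$ is $\Theta(T^3)$ when the optimum is known up to a suitable constant factor. The complexity of the budget question for integer instances is $\Theta(T^4B)$ throughout the range $T^2\le B\le T^{\mathcal O(1)}$.

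Three questions remain. First, our lower bounds for the FPTAS concern $T$ and $1/\varepsilon$ separately; we have not shown that the product $T^3/\varepsilon$ is necessary. Secondly, Theorem 3 uses exponentially large numbers, so faster approximation may be possible for polynomially bounded data. Thirdly, both constructions use nonlinear holding emissions. It would be interesting to know the exact complexity when only the production emissions are nonlinear.

## A Proof of Lemma 5

We first build a layered network and then turn it into a lot-sizing instance. As in Mulmuley and Shah (2001), each step joins three smaller networks. Our weights are different, because we need the good paths to lie exactly on a parabola and to occupy a constant fraction of the range of costs.

### The network

Let $W=\kappa\nu$ and $S=8W$. For $0\le h\le\kappa$, consider sequences $P\in\{0,\dots,W\}^{3^h}$. Let $i$ and $i'$ be the first and last entries of $P$. We define integer-valued functions $m,q,u,u'$ of $P$. The last three are meant to imitate $m^2$, $im$ and $i'm$.

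For $h=0$, all four functions are zero. For $h\ge1$, split $P$ into thirds $P_1,P_2,P_3$, and let subscripts refer to these thirds. Define

$$\begin{aligned}
r&=i_2-i_1',&r'&=i_2'-i_3,\\
A&=S(m_1+m_2)+r,&A'&=S(m_2+m_3)+r',\\
\Gamma&=2S^2(q_1+q_2)+4S(u_2-u_1')+r^2,\quad&\Gamma'&=2S^2(q_2+q_3)+4S(u_2'-u_3)+r'^2,\\
u&=4Su_1+2i_1'r,&u'&=4Su_3'+2i_3r',
\end{aligned}$$

and let $m=A+A'$ and $q=2\Gamma+2\Gamma'$.

By induction, each of $q,u,u'$ is a sum of terms that depend on two consecutive entries of $P$. Also, $m$ is a linear form in the entries, with integer coefficients. The sum $\Lambda_h$ of the absolute values of these coefficients satisfies $\Lambda_0=0$ and $\Lambda_h\le4S\Lambda_{h-1}+4$. Hence $\Lambda_\kappa=\mathcal O(\nu^{\kappa-1})$.

Let $\Delta=q-m^2$.

**Claim 11** *Every sequence satisfies*

$$|i-i'|\le2\Delta,\qquad|u-im|\le2W\Delta,\qquad|u'-i'm|\le2W\Delta.$$

*In particular, $q\ge m^2$.*

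**Proof** The case $h=0$ is trivial. For $h\ge1$, expansion gives

$$\begin{aligned}
\Gamma-A^2={}&2S^2(\Delta_1+\Delta_2)+S^2(m_1-m_2)^2+2S(i_1'+i_2)(m_2-m_1)\\
&+4S\big[(u_2-i_2m_2)-(u_1'-i_1'm_1)\big].
\end{aligned}\tag{11}$$

By induction, the last term is at least $-S^2(\Delta_1+\Delta_2)$. The third term is at least $-\frac12S^2|m_1-m_2|$. Since $m_1-m_2$ is an integer,

$$\Gamma-A^2\ \ge\ S^2(\Delta_1+\Delta_2)+\tfrac12S^2|m_1-m_2|.$$

The symmetric bound holds for $\Gamma'-A'^2$. Let

$$X=\Delta_1+\Delta_2+\Delta_3+|m_1-m_2|+|m_2-m_3|.$$

Then

$$\Delta=2(\Gamma-A^2)+2(\Gamma'-A'^2)+(A-A')^2\ \ge\ S^2X+(A-A')^2.\tag{12}$$

As $A-A'$ is an integer, it follows that $|r-r'|\le|A-A'|+SX\le\Delta$. By induction,

$$|i-i'|\le2(\Delta_1+\Delta_2+\Delta_3)+|r-r'|\le2\Delta.$$

Finally, since $i=i_1$,

$$u-im=4S(u_1-i_1m_1)+Si_1(3m_1-2m_2-m_3)+2(i_1'-i_1)r+i_1(r-r').$$

In absolute value, the first three terms add up to at most

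$$(S^2+4W)\Delta_1+3SW\big(|m_1-m_2|+|m_2-m_3|\big)\le2S^2X\le2\Delta.$$

The last term is at most $W\Delta$ in absolute value, and $W+2\le2W$. The bound for $u'$ is symmetric. □

Let $\mathcal M_0=\{0\}$ and $\mathcal M_h=\{4Sm+2r:m\in\mathcal M_{h-1},\ r=0,\dots,\nu-1\}$. Since $2\nu<4S$, we have $|\mathcal M_h|=\nu^h$.

**Claim 12** *For every $m\in\mathcal M_h$ and every integer $0\le i\le W-h\nu$, some sequence of length $3^h$ has first entry $i$, value $m$ and $\Delta=0$.*

**Proof** The case $h=0$ is trivial. Otherwise, write $m=4S\bar m+2r$. By induction, choose $P_1=P_3$ with first entry $i$, and $P_2$ with first entry $i+r$, all with value $\bar m$ and $\Delta=0$. By Claim 11, each of them ends where it starts, so $r'=r$ and $A=A'$. All terms in (11) vanish, as do their symmetric counterparts. The identity in (12) gives $\Delta=0$, and $A+A'=m$. □

### The lot-sizing instance

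Take $h=\kappa$, $\mathcal M=\mathcal M_\kappa$ and $K_0=W\Lambda_\kappa=\mathcal O(\nu^\kappa)$. Form a network with a source, $3^\kappa$ layers $\{0,\dots,W\}$ and a sink, with all arcs between consecutive stages. Its source–sink paths correspond to the sequences $P$.

If a layer has coefficient $\lambda$ in the linear form $m$, give its node $i$ the cost $|\lambda|W-\lambda i\ge0$. The source and sink have cost zero. Then path $P$ has costs $K_0-m(P)$. In particular, $\mathcal M\subseteq\{0,\dots,K_0\}$.

Distribute $q$ over the arcs, and add the same nonnegative integer to all arcs to make their weights nonnegative. Then path $P$ has weight $q_0+q(P)$, for a constant $q_0\ge0$.

Number the nodes $1,\dots,N+1$ in topological order, so that $N=\mathcal O(\nu)$. Let $\mu$ be the maximum of $q_0+K_0^2$ and all arc weights. For $t<s$, let $\ell(t,s)$ be the weight of arc $(t,s)$ if this arc exists, and $\mu$ otherwise.

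The instance has periods $1,\dots,N$ with unit demands. The set-up costs of period $t$ are the costs of node $t$. With $\Psi(y)=(2N+2)y-y^2$, let $\hat p_t(0)=0$ and

$$\hat p_t(s-t)=\mu\big(\Psi(s-1)-\Psi(t-1)\big)+\ell(t,s)\qquad(t<s\le N+1).$$

Interpolate linearly, and keep $\hat p_t$ constant beyond $N+1-t$. All other functions are zero.

On the relevant range, $\mu\Psi$ has first differences at least $3\mu$ and second differences $-2\mu$. Since $0\le\ell\le\mu$, each $\hat p_t$ is concave and nondecreasing. For fixed $\kappa$, all data are bounded by a polynomial in $\nu$.

A single-sourcing plan without final inventory corresponds to a sequence $1=t_1<\dots<t_{k+1}=N+1$, where $t_1,\dots,t_k$ are its production periods. Its emissions telescope to $\mu\Psi(N)+\sum_j\ell(t_j,t_{j+1})$. Let $E^0=\mu\Psi(N)+q_0$. There are two cases.

- If the sequence is a path $P$, the plan has costs $K_0-m(P)$ and emissions $E^0+q(P)$. Claim 11 gives (a) for this plan, and Claim 12 gives (b).
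- Otherwise, the emissions are at least $\mu\Psi(N)+\mu\ge E^0+K_0^2$. Then (a) holds with $m=K_0$.

Finally, take an arbitrary plan and remove its surplus production. Consider the plans without final inventory that produce only in periods in which this plan produces. They form a polytope whose vertices are single-sourcing plans. The emissions are concave, so they attain their minimum at a vertex. This vertex has no higher costs, because all costs are set-up costs. Hence (a) holds for every plan. □
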